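# Optimal convergence rates for density estimation from arbitrary linear aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the common density of i.i.d. random variables from $n$ known linear combinations of them. The groups may overlap, and the weights and the number of variables are arbitrary. The risk is the mean integrated squared error over densities with bounded second moment in a sufficiently large Sobolev ball of smoothness $\beta>1/2$. Suppose that linear prediction from the data may explain at most a fraction $h<1$ of the variance of any linear combination of $s$ variables. For even densities with positive Fourier transform, the best rate over all such designs and all estimators is $n^{-2\beta/[m(2\beta+1)]}$, where $m=\lceil s/h\rceil$. Disjoint groups of size $m$ attain it. For odd $m$, the same rate is optimal for skew densities and is attained by alternating sums. We also characterise, with and without symmetry, the sequences of designs that permit any algebraic rate.

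**Key words:** aggregated data; disclosure control; minimax convergence rates; optimal design; overlapping groups.

**MSC:** 62G07, 62C20

## 1. Introduction

Individual measurements are often available only through totals, because assays are costly or because respondents must be protected. Linton & Whang (2002) estimated the individual density from such data. Meister (2007) found the optimal rate $n^{-2\beta/[m(2\beta+1)]}$ for $n$ sums over disjoint groups of size $m$, when the density is even and $\beta$-smooth and its Fourier transform has no zeros. This rate is slow. One would like to know whether the loss is due to aggregation itself or to that particular way of aggregating.

Let $X=(X_1,\dots,X_N)$ have i.i.d. components with unknown density $f$. We observe
$$Y=AX,\tag{1}$$
where the *design* $A$ is a known, non-random, real $n\times N$ matrix. Neither $N$ nor the entries of $A$ are restricted, and the components of $Y$ are in general dependent. The model includes overlapping pools, weighted totals, moving sums and autoregressions with missing observations.

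We answer two questions about (1), for the Sobolev classes defined in Section 2. The first is which design is best when individuals must be protected to a given degree. In Section 2 we show that, for even densities with positive Fourier transform, no design gives a better rate than disjoint groups of equal size. The second is which designs permit an algebraic rate at all. In Section 3 we show, for the same class, that they are exactly those from which polynomially many disjoint signed sums of bounded size can be recovered with polynomially small error. In Section 4 we treat skew densities. There the second question is answered completely, and the first when the optimal group size is odd. Section 5 contains the proofs.

For disjoint groups, skew densities were studied by Meister (2007), Delaigle & Zhou (2015) and Duval & Kappus (2017), under conditions that keep the Fourier transform away from zero. Belomestny (2003) considered independent copies of a weighted sum of two variables. General matrices occur in empirical Bayes estimation for linear models with Gaussian noise. There Fan et al. (2023) give conditions for consistency, and Fan et al. (2026) study the sample size that consistency requires. We know of no earlier sharp rate bound that holds across all designs.

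Our least favourable densities are variants of those of Meister (2007), and the phase ambiguity in Section 4 extends his example of non-identifiability. We also use that a derivative along the kernel of $A$ is invisible in the data. This principle underlies the Fisher information inequalities for linear maps; see Zamir (1998) and Artstein et al. (2004). The main new step is to apply it repeatedly, in directions adapted to the frequencies that arise.

## 2. Minimax rates

Write $f^{ft}(t)=\int\exp(\mathrm itx)f(x)\,dx$. Let $\|\cdot\|$ be the $L_2(\mathbb R)$-norm and $|\cdot|$ the Euclidean norm. Throughout we fix
$$\beta>1/2,\qquad C>\int(1+|t|)^2\exp(-2|t|)(1+t^2)^\beta\,dt .$$
The integral exceeds $1$. Let $\mathcal S$ be the class of all densities with
$$\int|f^{ft}(t)|^2(1+t^2)^\beta dt\le C,\qquad\int x^2f(x)\,dx\le C .$$
Let $\mathcal F$ consist of the even members of $\mathcal S$ with $f^{ft}>0$. Apart from the moment bound, $\mathcal F$ is the Sobolev class of Meister (2007). For a class $\mathcal G$, put
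$$\mathcal R(A,\mathcal G)=\inf_{\hat f}\sup_{f\in\mathcal G}E\|\hat f-f\|^2,$$
where $\hat f$ ranges over all estimators based on $Y$.

Let $P$ be the orthogonal projection onto the row space of $A$, and let $Q=I-P$. Observing $Y$ is equivalent to observing $PX$. The ratio $|Pv|^2/|v|^2$ is the fraction of the variance of $v\cdot X$ that is explained by linear prediction from $Y$. We denote by $\mathcal D_n(s,h)$ the set of all designs with $n$ rows, and any number of columns, such that
$$|Pv|^2\le h|v|^2\quad\text{whenever $v$ has at most $s$ non-zero entries.}\tag{2}$$
For $s=1$ this is the bound $P_{jj}\le h$ on the leverages. In general it is a one-sided restricted isometry condition on $Q$, in the sense of Candès & Tao (2005).

A *sign vector* is a non-zero element of $\{-1,0,1\}^N$. Its *weight* is its number of non-zero entries. Sign vectors are *disjoint* if their supports are pairwise disjoint.

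Suppose that $v_1,\dots,v_M$ are disjoint sign vectors of weight $\omega$, and that the statistics $U_i$ approximate $v_i\cdot X$. Unless stated otherwise, we take $U_i=Pv_i\cdot X$. With the bijection $\Psi(z)=z|z|^{\omega-1}$ of $\mathbb C$ and a cut-off $\Omega>0$, we use the following version of Meister's root estimator:
$$\hat f(x)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\exp(-\mathrm itx)\,\Psi^{-1}\Big(\frac1M\sum_{i=1}^M\exp(\mathrm itU_i)\Big)\,dt .\tag{3}$$

**Theorem 1** *Let $s\ge1$ be an integer and $0<h<1$, or let $s=h=1$. Put $m=\lceil s/h\rceil$. There are constants $c_1,c_2>0$, depending only on $\beta,C,s,h$, such that the following holds for all $n\ge1$.*

*(a) If $Y$ consists of $n$ disjoint sums of $m$ variables, with arbitrary signs, then $A\in\mathcal D_n(s,h)$ and*
$$\mathcal R(A,\mathcal F)\le c_1\,n^{-2\beta/[m(2\beta+1)]}.$$

*(b) Every design $A\in\mathcal D_n(s,h)$ satisfies*
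$$\mathcal R(A,\mathcal F)\ge c_2\,n^{-2\beta/[m(2\beta+1)]}.$$

The risk bound in (a) is due to Meister (2007), who also proved (b) for disjoint sums of size $m$. It does not use the moment bound, so the theorem holds for his class as well.

By (b), neither overlap, nor weighting, nor an unlimited supply of individuals improves the rate. The optimal exponent is a step function of $h$. For instance, allowing leverages up to $0.99$ gives the same rate as allowing them up to $1/2$. When $s=h=1$, condition (2) is void, and the theorem says that $n$ linear aggregates never give a better rate than $n$ individual observations.

Theorem 1 also gives exact rates for particular designs with dependent observations.

**Corollary 1** *Let $Y_i=X_{di+1}+\dots+X_{di+\ell}$ for $i=0,\dots,n-1$, where $d<\ell$ are fixed and $d$ does not divide $\ell$. Then $\mathcal R(A,\mathcal F)$ has the exact order $n^{-2\beta/[m(2\beta+1)]}$, with $m=\min\{\ell,2d\}$.*

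## 3. Existence of algebraic rates

A given design can be much worse than the bound in Theorem 1(b). Let $(A_n)$ be any sequence of designs, where $A_n$ has $n$ rows and projections $P_n,Q_n$. We say that it *permits an algebraic rate over* $\mathcal G$ if $\mathcal R(A_n,\mathcal G)=O(n^{-\alpha})$ for some $\alpha>0$.

**Theorem 2** *The sequence $(A_n)$ permits an algebraic rate over $\mathcal F$ if and only if there are $K<\infty$ and $c>0$ with the following property: for all large $n$, there exist at least $n^c$ disjoint sign vectors $v$ of weight at most $K$ with $|Q_nv|\le n^{-c}$.*

The standard deviation of $v\cdot X-P_nv\cdot X$ is proportional to $|Q_nv|$. So an algebraic rate is possible only if the data contain, up to signs and a small error, a polynomially large sample of grouped data. Whenever some estimator achieves an algebraic rate, so does (3). The criterion does not depend on $\beta$.

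## 4. Skew densities

Over $\mathcal S$, the phase of $f^{ft}$ must be recovered too. Let $\mathbf 1=(1,\dots,1)$, and let $v$ be a sign vector. Multiplying $f^{ft}(t)$ by a complex number $\zeta$ of modulus one multiplies the characteristic function of $v\cdot X$ at $t$ by $\zeta^{v\cdot\mathbf 1}$. Sign vectors with $v\cdot\mathbf 1=1$ therefore preserve the phase. It turns out that an algebraic rate cannot be obtained without them.

**Theorem 3** *(a) Let $s,h,m$ be as in Theorem 1, with $m$ odd. Then $\inf_{A\in\mathcal D_n(s,h)}\mathcal R(A,\mathcal S)$ has the exact order $n^{-2\beta/[m(2\beta+1)]}$. This order is attained by $n$ disjoint alternating sums of the form $X_1-X_2+\dots+X_m$.*

*(b) A sequence $(A_n)$ permits an algebraic rate over $\mathcal S$ if and only if there are $K<\infty$ and $c>0$ with the following property: for all large $n$, we have $|P_n\mathbf 1|\ge n^c$, and there exist at least $n^c$ disjoint sign vectors $v$ of weight at most $K$ with $|Q_nv|\le n^{-c}$ and $v\cdot\mathbf 1=1$.*

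No condition on the zeros of $f^{ft}$ is needed. The requirement on $P_n\mathbf 1$ concerns the unknown location of $f$.

For even $m$ we have not determined the optimal rate over $\mathcal S$. It lies between the rate in Theorem 1(b) and the rate $n^{-2\beta/[(m+1)(2\beta+1)]}$ of alternating sums of size $m+1$.

Meister (2007) remarked that grouped data arise when a random walk is seen at every $m$-th step. His algebraic rates turn out to depend on the unit root.

**Corollary 2** *Let $Z_0=0$ and $Z_k=\xi Z_{k-1}+X_k$, with fixed known $\xi\neq0$. Suppose that $Z_m,Z_{2m},\dots,Z_{nm}$ are observed, with fixed $m\ge2$. An algebraic rate is possible over $\mathcal F$ if and only if $|\xi|=1$. It is possible over $\mathcal S$ if and only if $\xi=-1$ and $m$ is odd.*

## 5. Proofs

We write $\lesssim$ for inequality up to a constant that depends only on the fixed parameters, and never on $n$, $N$ or $A$. We shall use $\sum_{j'}P_{jj'}^2=P_{jj}\le 1$ and $\sum_jP_{jj}\le n$.

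**Lemma 1** *Consider (3) with $\Omega\ge1$, and put $\Delta^2=M^{-1}\sum_iE|U_i-v_i\cdot X|^2$. Assume that $f\in\mathcal F$, or that $f\in\mathcal S$ and $v_i\cdot\mathbf 1=1$ for all $i$. Then*
$$E\|\hat f-f\|^2\lesssim\Omega\,(M^{-1}+\Omega^2\Delta^2)^{1/\omega}+\Omega^{-2\beta}.$$
*If $\Delta=0$, the choice $\Omega=M^{1/[\omega(2\beta+1)]}$ gives the order $M^{-2\beta/[\omega(2\beta+1)]}$.*

**Proof of Lemma 1:** In both cases the variables $v_i\cdot X$ are independent, with characteristic function $\Psi(f^{ft})$. The average in (3) therefore estimates $\Psi(f^{ft}(t))$ with mean squared error at most $2/M+2t^2\Delta^2$. Moreover,
$$2\operatorname{Re}\big[(\Psi(z)-\Psi(y))\overline{(z-y)}\big]=(|z|^{\omega-1}+|y|^{\omega-1})|z-y|^2+(|z|^{\omega-1}-|y|^{\omega-1})(|z|^2-|y|^2).$$
The last term is non-negative, and $\max\{|z|,|y|\}\ge|z-y|/2$. Hence $|z-y|\le2|\Psi(z)-\Psi(y)|^{1/\omega}$. Jensen's inequality, Parseval's identity and the Sobolev bound complete the proof. ∎

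**Tools for the lower bounds.** For an integrable complex function $G$ on $\mathbb R^N$, let $\|G\|_A$ be the total variation norm of the image of $G(x)\,dx$ under $A$. Write $G\equiv G'$ if $\|G-G'\|_A=0$. If $G$ is smooth and integrable, with integrable first derivatives, then
$$w\cdot\nabla G\equiv0\qquad\text{whenever }Pw=0,\tag{4}$$
because the Fourier transform of $w\cdot\nabla G$ vanishes on the row space of $A$. For every positive density $F$ on $\mathbb R^N$,
$$\|G\|_A\le\int|G|\le\Big(\int|G|^2/F\Big)^{1/2}.\tag{5}$$

Now let $F$ be a product density. For each index set $S$, let $G_S\in L_2(1/F)$ be a linear combination of functions obtained from $F$ by replacing the factors with index in $S$ by functions of integral zero. Then, as in the Hoeffding decomposition,
$$\int\Big|\sum_SG_S\Big|^2\Big/F=\sum_S\int|G_S|^2/F.\tag{6}$$
Indeed, each cross term vanishes on integrating over a coordinate that belongs to only one of the two sets.

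We use Assouad's lemma (Tsybakov (2009), Theorem 2.12) in the following form. Suppose that a class contains all functions $g+\sum_{t=1}^T\epsilon_tu_t$ with $\epsilon\in\{0,1\}^T$, where the $u_t$ are orthogonal and $\|u_t\|\ge\eta$. Suppose that changing one $\epsilon_t$ always changes the density of $X$ by at most $1$ in $\|\cdot\|_A$. Then the minimax risk over the class is at least $T\eta^2/16$. This includes the case $T=1$.

Finally, put
$$f_0(x)=\frac{2}{\pi(1+x^2)^2},\qquad\text{so that}\quad f_0^{ft}(t)=(1+|t|)\exp(-|t|).$$
This density has variance one and belongs to $\mathcal F$, with strict inequality in both bounds that define $\mathcal S$. Fix a real even function $\psi\ne0$ whose Fourier transform is smooth, non-negative and supported in $(-1/2,1/2)$. Every derivative of $f_0$ or $\psi$, including the zeroth, is bounded in modulus by a multiple of $f_0$.

**Proof of Theorem 1:** (a) The Cauchy–Schwarz inequality within each group gives $|Pv|^2\le(s/m)|v|^2\le h|v|^2$ for the vectors in (2). The risk bound is Lemma 1 with $\Delta=0$.

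(b) *Step 1: a consequence of (2).* Put $\delta^2=1-(m-1)h/s>0$. We claim that
$$|Qv|\ge\delta|v|\quad\text{whenever $v$ has at most $m-1$ non-zero entries.}\tag{7}$$
This is void for $m=1$. Otherwise $h<1$ and $s\le m-1$. Let $v$ have $r\le m-1$ non-zero entries. If $r\le s$, use (2). If $r>s$, let $v_J$ be the restriction of $v$ to a uniformly chosen $s$-element subset $J$ of its support. Then $v=(r/s)Ev_J$, and
$$|Pv|\le(r/s)\big(hE|v_J|^2\big)^{1/2}=(rh/s)^{1/2}|v|.$$
This proves (7).

*Step 2: the hypotheses.* Put
$$T=\big\lceil\delta^{-1}n^{1/[m(2\beta+1)]}\big\rceil,\qquad a=T^{-\beta-1/2},\qquad\Lambda=\{\lambda\in\mathbb Z:T<|\lambda|\le2T\}.$$
Then $na^{2m}\le1$ and $aT\le1$. For integers $l\ge0$, define
$$\varphi_{\lambda,l}(x)=\exp(\mathrm i\lambda x)\psi^{(l)}(x)\quad(\lambda\in\Lambda),\qquad\varphi_{0,l}=f_0^{(l+1)}.$$
All these functions have integral zero and satisfy $\varphi_{\lambda,l}'=\mathrm i\lambda\varphi_{\lambda,l}+\varphi_{\lambda,l+1}$.

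For a small constant $\kappa\le1$ and $\theta=(\theta_{T+1},\dots,\theta_{2T})\in[0,\kappa a]^T$, let
$$f_\theta=f_0+\sum_{\lambda\in\Lambda}\theta_{|\lambda|}(\mathrm i\lambda)^{-1}\varphi_{\lambda,0}' .$$
This function is real and even. The Fourier transform of $(\mathrm i\lambda)^{-1}\varphi'_{\lambda,0}$ is $(-t/\lambda)\psi^{ft}(t+\lambda)$. These transforms are non-negative, have disjoint supports and vanish near zero. In particular, the perturbation changes neither the integral nor the second moment.

Furthermore, $|f_\theta-f_0|\lesssim\kappa aTf_0$, and the squared Sobolev norm of $f_\theta-f_0$ is $\lesssim\kappa^2a^2T^{2\beta+1}=\kappa^2$. So for small $\kappa$ we have $f_\theta\in\mathcal F$ and $f_0/2\le f_\theta\le2f_0$.

Write $f=f_\theta$ and $F(x)=\prod_jf(x_j)$. The derivative of $F$ with respect to $\theta_{|\lambda|}$ is $D_\lambda+D_{-\lambda}$, where
$$D_\lambda(x)=\sum_j\big[\varphi_{\lambda,0}+(\mathrm i\lambda)^{-1}\varphi_{\lambda,1}\big](x_j)\prod_{j'\ne j}f(x_{j'}).\tag{8}$$
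We shall prove, uniformly in $\lambda$, $\theta$ and small $\kappa$, that
$$\|D_\lambda\|_A^2\lesssim na^{2(m-1)}.\tag{9}$$
Granting this, moving one coordinate of $\theta$ from $0$ to $\kappa a$ changes $F$ by $\lesssim\kappa(na^{2m})^{1/2}\le\kappa$ in $\|\cdot\|_A$. For small fixed $\kappa$, Assouad's lemma then gives $\mathcal R(A,\mathcal F)\gtrsim Ta^2=T^{-2\beta}$, which is (b).

*Step 3: integration by parts.* A *word* $\sigma$ is a set $S\subset\{1,\dots,N\}$ of sites, with a label $(k_j,l_j)\in(\Lambda\cup\{0\})\times\{0,1,\dots\}$ at each $j\in S$. Its *frequency vector* $k\in\mathbb Z^N$ has the entries $k_j$ on $S$ and zero elsewhere. Put
$$E_\sigma(x)=\prod_{j\in S}\varphi_{k_j,l_j}(x_j)\prod_{j\notin S}f(x_j).$$
For sums over words in which $\#S$ and all $l_j$ are bounded by a fixed number, we have
$$\Big\|\sum_\sigma c_\sigma E_\sigma\Big\|_A^2\lesssim\sum_\sigma|c_\sigma|^2.\tag{10}$$

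To prove (10), first fix $l$. The $2\pi$-periodisation of $f_0$ is bounded, so
$$\int\Big|\sum_{\lambda\in\Lambda}c_\lambda\varphi_{\lambda,l}\Big|^2\Big/f\lesssim\int\Big|\sum_{\lambda\in\Lambda} c_\lambda\exp(\mathrm i\lambda x)\Big|^2f_0(x)\,dx\lesssim\sum_\lambda|c_\lambda|^2.$$
There are boundedly many $l$, and the $\varphi_{0,l}$ have bounded norm in $L_2(1/f)$. Thus the map $(c_{\lambda,l})\mapsto\sum c_{\lambda,l}\varphi_{\lambda,l}$ from $\ell_2$ to $L_2(1/f)$ has bounded norm, and so do its tensor powers of bounded order. This handles the words with a given set $S$, and (10) follows from (5) and (6).

Next, differentiating $f$ gives
$$f'=\varphi_{0,0}+\sum_{\mu\in\Lambda}\theta_{|\mu|}\big(\mathrm i\mu\varphi_{\mu,0}+2\varphi_{\mu,1}+(\mathrm i\mu)^{-1}\varphi_{\mu,2}\big)=:\sum_{\mu,l}\gamma_{\mu,l}\varphi_{\mu,l},$$
where $|\gamma_{\mu,l}|\le2aT$ for $\mu\in\Lambda$. Given a word with $Qk\ne0$, take $w=Qk/|Qk|^2$. Then $Pw=0$, $w\cdot k=1$ and $|w|=1/|Qk|$. Applying (4) to $E_\sigma$ yields
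$$E_\sigma\equiv\mathrm i\sum_{j\in S}w_jE_{\sigma[j]}+\mathrm i\sum_{j\notin S}w_j\sum_{\mu,l}\gamma_{\mu,l}E_{\sigma[j,\mu,l]}.\tag{11}$$
Here $\sigma[j]$ is $\sigma$ with $l_j$ raised by one, and $\sigma[j,\mu,l]$ is $\sigma$ with the new site $j$ labelled $(\mu,l)$.

We regard each term in (11) as a *move* at site $j$. A move is *quiet* if it leaves $k$ unchanged, and *loud* otherwise. Each site has exactly one quiet move, with a coefficient of modulus $|w_j|$. A loud move has a coefficient of modulus at most $2aT|w_j|$.

Suppose that $P_{jj}<1$, and apply (11) to the term of (8) that contains $\varphi_{\lambda,0}(x_j)$. Then $w_j=1/\lambda$, so the move at $j$ cancels the term of (8) that contains $\varphi_{\lambda,1}(x_j)$. Hence the first move always takes place at another site. For these sites,
$$\sum_{j'\ne j}w_{j'}^2=\frac{P_{jj}}{(1-P_{jj})\lambda^2}=\frac{P_{jj}}{|Qk|^2}.\tag{12}$$

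If $m=1$, make this one move for each $j$ with $P_{jj}\le1/2$. Leave the other summands of (8) unchanged; there are at most $2n$ of them. Each word arises at most twice, so (10) and (12) give
$$\|D_\lambda\|_A^2\lesssim n+nT^{-2}(1+a^2T^3)\lesssim n.$$
This is (9) for $m=1$. From now on let $m\ge2$.

*Step 4: iteration.* Fix an integer $L\ge m$ with
$$\min\{2L,\,(2\beta-1)(L-1)\}\ge(2\beta+1)(m-1).\tag{13}$$
Every initial word has $|Qk|\ge\delta T\ge1$ by (7). After the first move, keep applying (11) to each resulting word until one of the following holds:

1. $|Qk|<1$;
2. the last $L$ moves were quiet;
3. $k$ has $L$ non-zero entries.

Up to $\equiv$, this represents $D_\lambda$ as a finite sum over *paths*, each consisting of an initial site and at most $L^2$ moves. The coefficient of a path is the product of the coefficients of its moves.

Only boundedly many paths end in a given word. Indeed, the word has boundedly many sites, the path uses only these, and the word records their frequencies. By (10) and the Cauchy–Schwarz inequality, $\|D_\lambda\|_A^2$ is therefore at most a constant times the sum of the squared moduli of the path coefficients.

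For a given path, let $j_1$ be its initial site and let $\lambda_1=\lambda$. Let $j_2,\dots,j_r$ be the sites of its loud moves, in order, and $\lambda_2,\dots,\lambda_r$ their frequencies. The sites $j_1,\dots,j_r$ are distinct. With $e_j$ the unit vectors of $\mathbb R^N$, put
$$k^{(u)}=\sum_{t\le u}\lambda_te_{j_t},\qquad q_u=\max\{1,|Qk^{(u)}|\}.$$
Paths with $r=1$ consist of $L$ quiet moves. By (12) and (13), they contribute at most $\sum_jP_{jj}(\delta T)^{-2L}\lesssim na^{2(m-1)}$.

Now let $r\ge2$. Let $\pi_u(j)$ be the squared length of the projection of $e_j$ onto the span of $Qe_{j_1},\dots,Qe_{j_u}$. These numbers do not depend on the frequencies, and
$$\sum_j\pi_u(j)\le u,\qquad\sum_{j\ne j_1}\pi_1(j)=P_{j_1j_1}.\tag{14}$$
For a move made from the frequency vector $k^{(u)}$, the direction $w$ lies in that span and has length $1/q_u$. Hence $w_j^2\le\pi_u(j)/q_u^2$, and the squared moduli of the coefficients of the available quiet moves sum to at most $q_u^{-2}\le1$.

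Fix $j_1,\dots,j_r$ and $\lambda_2,\dots,\lambda_r$, and sum over the quiet moves and the labels $l$. Put
$$\Pi_r=\prod_{u=1}^{r-1}(aT/q_u)^2.$$
The paths stopped by rule 1 or 2 contribute
$$\lesssim q_r^{-2L}\,\Pi_r\prod_{u<r}\pi_u(j_{u+1}).$$
Under rule 1 we have $q_r=1$, and under rule 2 the factor $q_r^{-2L}$ comes from the last $L$ moves. The paths stopped by rule 3 have $r=L$ and satisfy the same bound without that factor.

By (14), the sum of $\prod_{u<r}\pi_u(j_{u+1})$ over distinct sites $j_1,\dots,j_r$ is at most $L!\,n$. So it remains to show, for fixed sites and $2\le r\le L$, that
$$\sum_{\lambda_2,\dots,\lambda_L}\Pi_L\lesssim a^{2(m-1)},\qquad\sum_{\lambda_2,\dots,\lambda_r}q_r^{-2L}\,\Pi_r\lesssim a^{2(m-1)}.\tag{15}$$

*Step 5: summing over the frequencies.* Call $u\in\{0,\dots,r\}$ *critical* if $|Qk^{(u)}|<\delta T/2$, where $k^{(0)}=0$. In particular, $0$ is critical. Two critical indices $u<u'$ differ by at least $m$, since otherwise (7) would give $|Q(k^{(u')}-k^{(u)})|\ge\delta T$.

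The factor of $\Pi_r$ with index $u$ is at most $a^2T^2$ if $u$ is critical, and is $\lesssim a^2$ otherwise. At most $(r-1)/m\le(r-1)/2$ of the indices $1,\dots,r-1$ are critical. Each frequency has $2T$ possible values, so
$$\sum_{\lambda_2,\dots,\lambda_r}\Pi_r\lesssim(aT)^{2(r-1)}=T^{-(2\beta-1)(r-1)}.$$
By (13), this proves the first bound in (15). It also covers those terms of the second sum for which $r$ is not critical, since for them $q_r^{-2L}\lesssim T^{-2L}$.

Suppose that $r$ is critical. Then $r\ge m$, and at most $(r-m)/m\le(r-m)/2$ of the indices $1,\dots,r-1$ are critical. Hence
$$\Pi_r\lesssim a^{2(r-1)}T^{r-m}.$$
Fix $\lambda_{m+1},\dots,\lambda_r$, and let $\lambda_2,\dots,\lambda_m$ vary. By (7), the resulting points $Qk^{(r)}$ are $\delta$-separated, and they lie in an affine space of dimension $m-1$. For $y\ge1$, at most a constant times $y^{m-1}$ of them have norm at most $y$. Since $2L>m-1$, it follows that $\sum_{\lambda_2,\dots,\lambda_m}q_r^{-2L}\lesssim1$.

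There are $(2T)^{r-m}$ choices of the other frequencies. Thus the terms with critical $r$ contribute
$$\lesssim a^{2(m-1)}(aT)^{2(r-m)}\le a^{2(m-1)}.$$
This proves (15), hence (9) and the theorem. ∎

**Proof of Corollary 1:** The rows of $A$ are sign vectors of weight $\ell$, and the differences of consecutive rows are sign vectors of weight $2d$. Each of these two families has a disjoint subfamily with size of order $n$. Lemma 1 gives the upper bound.

Write $\ell=qd+r$ with $q\ge1$ and $0<r<d$. Extend a linear combination of the rows by zero to $\mathbb Z$, and call its coefficients $c_i$. On the block $\{dt+1,\dots,dt+d\}$ it equals $a_t=c_t+\dots+c_{t-q}$ at the first $r$ places, and $b_t=c_t+\dots+c_{t-q+1}$ at the others. Hence
$$a_t+\dots+a_{t-q+1}=b_t+\dots+b_{t-q}\quad\text{for all }t.$$
Let $W$ be the closed subspace of $\ell_2(\mathbb Z)$ of all sequences that have this block form and satisfy this relation.

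Take a non-zero element of $W$ with finite support. The polynomials $1+\dots+z^q$ and $1+\dots+z^{q-1}$ are coprime, so the generating functions of $(a_t)$ and $(b_t)$ are non-zero multiples of them, respectively. Thus $(a_t)$ has at least two non-zero terms. The sequence $(b_t)$ has at least one, and at least two if $q\ge2$. The element therefore has at least $m$ non-zero entries.

Let $Q_W$ be the projection onto $W^\perp$. We claim that $|Q_Wv|$ is bounded away from zero over unit vectors $v$ with fewer than $m$ non-zero entries. Otherwise take a sequence of such vectors with $|Q_Wv|\to0$. Along a subsequence they split into pieces whose mutual distances tend to infinity, and each piece, translated by a multiple of $d$, converges on a fixed finite support.

The operator $Q_W$ commutes with translation by $d$ and has square-summable columns, so its entries tend to zero away from the diagonal. The cross terms between pieces in $|Q_Wv|^2$ therefore vanish in the limit, and every limiting piece belongs to $W$. One of them is non-zero and has fewer than $m$ non-zero entries, a contradiction.

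As the row space lies in $W$, we conclude that $A\in\mathcal D_n(m-1,h)$ for some $h\in[1-1/m,1)$ that does not depend on $n$. Now apply Theorem 1(b). ∎

The next lemma gives the necessity parts of Theorems 2 and 3(b).

**Lemma 2** *Fix $\varepsilon>0$ and an integer $K>1/\varepsilon$, and put $\rho=n^{-\varepsilon}$. Call a sign vector $v$ near if its weight is at most $K$ and $|Qv|\le\rho$. For $n\ge n_0(\varepsilon,K,\beta,C)$, the following holds for every design $A$ with $n$ rows and every set $H$ of at most $\rho^{-6}$ indices.*

*(a) If $H$ meets the support of every near vector, then $\mathcal R(A,\mathcal F)\gtrsim\rho^{22+4\beta}$.*

*(b) If, for some integer $d\ge2$, the set $H$ meets the support of every near vector with $v\cdot\mathbf 1\notin d\mathbb Z$, then $\mathcal R(A,\mathcal S)\gtrsim\rho^{22+4\beta}$.*

**Proof of Lemma 2:** *Step 1: two hypotheses.* In (a) let $\zeta=0$. In (b) let $\zeta$ be a $d$-th root of unity with $\operatorname{Re}\zeta\le0$. Put $T=\rho^{-2}$ and $p=\rho^{7+2\beta}$. For $z\in\{1,\zeta\}$, define
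$$g_z(x)=f_0(x)+T^{-2}\psi(x)\big[z\exp(\mathrm iTx)+\bar z\exp(-\mathrm iTx)\big],\qquad f_z=(1-p)f_0+pg_z.$$
For large $n$ these are densities with second moment one, and $f_0/2\le g_z\le2f_0$. The Sobolev norm of $f_z-f_0$ is $\lesssim pT^{\beta-2}=\rho^{11}$. Thus $f_1$ and $f_\zeta$ lie in $\mathcal S$, and in case (a) they lie in $\mathcal F$. Also,
$$\|f_1-f_\zeta\|^2\gtrsim p^2T^{-4}=\rho^{22+4\beta}.$$
By Assouad's lemma for two hypotheses, it suffices to show that $\|f_1^{\otimes N}-f_\zeta^{\otimes N}\|_A\to0$, uniformly in $A$, $H$ and $\zeta$.

*Step 2: splitting into small components.* Let $J$ be a random set that contains each index independently with probability $p$. Then $f_z^{\otimes N}$ is the expectation of
$$F_{z,J}(x)=\prod_{j\in J}g_z(x_j)\prod_{j\notin J}f_0(x_j).$$
Join distinct indices $j,j'$ by an edge if $|P_{jj'}|>\rho^3$. The degree of $j$ is at most $P_{jj}\rho^{-6}$.

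A connected set can be ordered so that each vertex after the first is adjacent to an earlier one. There are therefore at most $K!\,n\rho^{-6K}$ connected sets of $K+1$ vertices. The probability that $J$ contains one of them is at most $K!\,n\rho^K$, which tends to zero. The probability that $J$ meets $H$ is at most $\rho$.

It is thus enough to bound $\|F_{1,J}-F_{\zeta,J}\|_A$ for a fixed set $J$ that misses $H$ and whose connected components have at most $K$ elements.

Replace $g_1$ by $g_\zeta$ on one component $S$ of $J$ at a time. The difference caused by this replacement is
$$\sum_v\big(1-\zeta^{v_+}\bar\zeta^{\,v_-}\big)T^{-2(v_++v_-)}\,G_vF_v.\tag{16}$$
Here $v$ ranges over the sign vectors supported in $S$, the numbers $v_\pm$ count the entries $\pm1$, and
$$G_v=\prod_{j:\,v_j\ne0}\psi(x_j)\exp(\mathrm iTv_jx_j),\qquad F_v=\prod_{j:\,v_j=0}\tilde g_j(x_j).$$
The density $\tilde g_j$ is $g_1$ or $g_\zeta$ for $j\in J\setminus S$, and $f_0$ for all other $j$. Since $S$ misses $H$, only vectors with $|Qv|>\rho$ have a non-zero coefficient in (16).

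*Step 3: each term is negligible.* Fix such a vector $v$. Put $w=Qv/|Qv|$ and write $w=w'+w''$, where $w'$ is the restriction of $w$ to the support of $v$. Off that support, $w_j=-(Pv)_j/|Qv|$. No edge joins $S$ to $J\setminus S$, so
$$|w''|^2\le K\rho^{-2}\sum_{j\in S}P_{jj},\qquad|w_j|\le K/T\quad\text{for }j\in J\setminus S.\tag{17}$$

Let $\nu=K+2$ and $\tau=T\,w\cdot v=T|Qv|>1/\rho$. The Fourier transform of $G_v$, at the point $-Tv+y$, equals $\prod_j\psi^{ft}(y_j)$. At this point the operator $w'\cdot\nabla$ acts as multiplication by $\mathrm i(\tau-w'\cdot y)$.

Divide the transform by the $\nu$-th power of this multiplier. For large $n$, the quotient is a smooth function of $y$ that is supported in a fixed cube, and its derivatives of every fixed order are $O(\tau^{-\nu})$. Therefore
$$G_v=(w'\cdot\nabla)^\nu\Phi_v$$
for a Schwartz function $\Phi_v$ with $\int|\Phi_v|\lesssim\rho^\nu$. Applying (4) $\nu$ times gives
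$$G_vF_v\equiv\Phi_v\,(-w''\cdot\nabla)^\nu F_v.\tag{18}$$

For $1\le l\le\nu$ we have
$$|w_j|^l\,|\tilde g_j^{(l)}|\lesssim|w_j|^{\min\{l,2\}}\,\tilde g_j.$$
For $j\in J\setminus S$ this follows from (17) and the bound $|g_z^{(l)}|\lesssim(1+T^{l-2})f_0$. For the other $j$ it follows from $|w_j|\le1$.

Expand $(w''\cdot\nabla)^\nu F_v$, and group the terms by the set $B$ of differentiated coordinates. The group with $B=\{j\}$ is bounded in modulus by a constant times $w_j^2F_v$. A group with $2\le\#B\le\nu$ is bounded by a constant times $F_v\prod_{j\in B}|w_j|$. By (6), and since $|w''|\le1$,
$$\int|(w''\cdot\nabla)^\nu F_v|^2/F_v\lesssim\sum_j(w_j'')^4+\sum_{t=2}^\nu|w''|^{2t}\lesssim|w''|^4.$$
With (5), (17) and (18), this gives
$$\|G_vF_v\|_A\lesssim\rho^{\nu}|w''|^2\lesssim\rho^K\sum_{j\in S}P_{jj}.$$
There are at most $3^K$ terms in (16). Summing over them and over the components, we obtain $\|F_{1,J}-F_{\zeta,J}\|_A\lesssim n\rho^K\to0$. ∎

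**Proof of Theorem 2:** Suppose that the sign vectors exist. At least $n^c/K$ of them have a common weight $\omega\le K$. Members of $\mathcal F$ have mean zero, so $U_i=Pv_i\cdot X$ gives $\Delta^2\le Cn^{-2c}$. For $\Omega=n^\gamma$ with $0<\gamma<c/2$, Lemma 1 bounds the risk by a constant times
$$n^{\gamma+(2\gamma-c)/K}+n^{-2\beta\gamma}.\tag{19}$$
This is an algebraic rate when $\gamma$ is small.

Conversely, let $\mathcal R(A_n,\mathcal F)=O(n^{-\alpha})$. Choose $0<\varepsilon<\alpha/(22+4\beta)$ and an integer $K>1/\varepsilon$. Take a maximal family of disjoint near vectors, and let $H$ be the union of their supports. By maximality, $H$ meets the support of every near vector. Lemma 2(a) forces $\#H>\rho^{-6}$ for all large $n$. The family thus has more than $n^{6\varepsilon}/K$ members, and the condition holds with $c=\varepsilon$. ∎

**Proof of Theorem 3:** (a) The lower bound follows from Theorem 1(b), as $\mathcal F\subset\mathcal S$. The alternating design lies in $\mathcal D_n(s,h)$ by Theorem 1(a). Since $m$ is odd, its rows satisfy $v\cdot\mathbf 1=1$, and Lemma 1 applies with $\Delta=0$.

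(b) *Sufficiency.* Select $M\ge n^c/K$ of the vectors with a common weight. Let $\mu=EX_1$, and put
$$\hat\mu=\frac{P\mathbf 1\cdot X}{|P\mathbf 1|^2},\qquad U_i=Pv_i\cdot X+(Qv_i\cdot\mathbf 1)\,\hat\mu.$$
Then $E(\hat\mu-\mu)^2\le C|P\mathbf 1|^{-2}$, and
$$U_i-v_i\cdot X=-Qv_i\cdot(X-\mu\mathbf 1)+(1-v_i\cdot P\mathbf 1)(\hat\mu-\mu).$$
Disjointness gives $\sum_i(v_i\cdot P\mathbf 1)^2\le K|P\mathbf 1|^2$. Hence
$$\Delta^2\lesssim n^{-2c}+|P\mathbf 1|^{-2}+M^{-1}\lesssim n^{-c},$$
and Lemma 1 again gives (19).

*Necessity.* Let $\mathcal R(A_n,\mathcal S)=O(n^{-\alpha})$. The shifts $f_0(\cdot-\mu)$ lie in $\mathcal S$ for small $\mu$. Their product densities $F_\mu$ satisfy
$$\partial_\mu F_\mu=-\mathbf 1\cdot\nabla F_\mu\equiv-P\mathbf 1\cdot\nabla F_\mu$$
by (4). So (5) and (6) give $\|\partial_\mu F_\mu\|_A\lesssim|P\mathbf 1|$. Comparing $\mu=0$ with a small multiple of $(1+|P\mathbf 1|)^{-1}$, we obtain $\mathcal R(A,\mathcal S)\gtrsim(1+|P\mathbf 1|)^{-2}$. Hence $|P_n\mathbf 1|\ge n^{\alpha/3}$ for large $n$.

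Choose $\varepsilon$ and $K$ as in the proof of Theorem 2. For each integer $t$ with $|t|\le K$, take a maximal family $\mathcal V_t$ of disjoint near vectors with $v\cdot\mathbf 1=t$. Put
$$D=\{t:\#\mathcal V_t\ge\rho^{-2}\},$$
and let $H$ be the union of the supports of the members of all $\mathcal V_t$ with $t\notin D$. Then $H$ meets the support of every near vector with $v\cdot\mathbf 1\notin D$. For large $n$, we also have $\#H\le(2K+1)K\rho^{-2}\le\rho^{-6}$.

By Lemma 2(b), for large $n$ the set $D$ is not contained in $d\mathbb Z$ for any $d\ge2$. Consequently $1=\sum_{t\in D}b_tt$ for some integers $b_t$. There are only finitely many possible sets $D$, so we may assume that $\sum_t|b_t|\le B$, where $B$ depends only on $K$.

Choose $|b_t|$ members of $\mathcal V_t$ for each $t\in D$, all disjoint from one another, and add them with the signs of the $b_t$. The result is a sign vector $v$ of weight at most $KB$, with $v\cdot\mathbf 1=1$ and $|Qv|\le B\rho$.

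Each chosen member meets at most $K$ members of any family $\mathcal V_t$. The construction can therefore be carried out $\lfloor\rho^{-2}/(KB)\rfloor$ times with disjoint results. The stated condition follows, with weight bound $KB$ and $c=\varepsilon/2$. ∎

**Proof of Corollary 2:** The data are equivalent to the variables $Z_{im}-\xi^mZ_{(i-1)m}$. So the row space is the direct sum, over $n$ disjoint blocks, of the lines spanned by $(\xi^{m-1},\dots,\xi,1)$.

A block carries only finitely many sign patterns. Hence, for large $n$, a sign vector with $|Q_nv|\le n^{-c}$ lies in the row space. If $|\xi|\ne1$, there is no such vector. If $|\xi|=1$, the $n$ block vectors are disjoint sign vectors, and all sign vectors in the row space are signed sums of them.

The entries of a block vector sum to $m$ if $\xi=1$, to $0$ if $\xi=-1$ and $m$ is even, and to $1$ if $\xi=-1$ and $m$ is odd. In the last case, $|P_n\mathbf 1|^2=n/m$. Theorems 2 and 3(b) give the result. ∎

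## References

Artstein, S., Ball, K.M., Barthe, F. & Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.* **17**, 975–982.

Belomestny, D. (2003). Rates of convergence for constrained deconvolution problem. arXiv:math/0306237.

Candès, E.J. & Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* **51**, 4203–4215.

Delaigle, A. & Zhou, W.-X. (2015). Nonparametric and parametric estimators of prevalence from group testing data with aggregated covariates. *J. Amer. Statist. Assoc.* **110**, 1785–1796.

Duval, C. & Kappus, J. (2017). Nonparametric adaptive estimation for grouped data. *J. Statist. Plann. Inference* **182**, 12–28.

Fan, Z., Guan, L., Shen, Y. & Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

Fan, Z., Shen, Y., Wang, H. & Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.

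Linton, O. & Whang, Y.-J. (2002). Nonparametric estimation with aggregated data. *Econometric Theory* **18**, 420–468.

Meister, A. (2007). Optimal convergence rates for density estimation from grouped data. *Statist. Probab. Lett.* **77**, 1091–1097. (Preprint 2006/008, Universität Stuttgart.)

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Zamir, R. (1998). A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inform. Theory* **44**, 1246–1250.
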